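\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\def\om{\Omega}
\def\e{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\U{\mathcal U}
\def\W{\mathcal W}

\title{Symmetry breaking and generic uniqueness\\ of time optimal controls for semilinear heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of steering a semilinear heat equation exactly to zero in minimal time. The reaction term $f$ is locally Lipschitz and satisfies a sign condition. The controls act on an open subset of a bounded domain of $\mathbb R^d$ and are bounded in $L^q$, $q<\infty$. Optimal controls are bang-bang, and for linear $f$ this makes them unique. We prove that, for $d\geq2$ and $q>d-1$, uniqueness fails for \emph{every} nonlinear $f$: for a suitable ball, control region, bound and initial datum, the number of optimal controls exceeds any prescribed integer. For odd nonlinear $f$, uniqueness also fails in dimension one. In the other direction, suppose that $\max\{1,d/2\}<q\leq2$ and that $f'$ is locally Lipschitz. Then, for any $C^2$ domain, control region and bound, optimal trajectories never branch after the initial time, and the initial data with several optimal controls form a meagre and Gaussian null set.
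\end{abstract}

\section{Introduction}

Let $\om\subset\mathbb R^d$, $d\geq1$, be a bounded connected open set of class $C^2$, and let $\omega\subset\om$ be open and non-empty. We write $\|\cdot\|_r$ for the norm of $L^r$, $\la\cdot,\cdot\ra$ for the integral of a product over $\om$, and $X\triangleq C_0(\om)$ for the continuous functions on $\overline\om$ that vanish on $\partial\om$. Throughout,
$$\max\{1,d/2\}<q<\infty,\qquad 1/q+1/q'=1 .$$
Given $M>0$, the controls are taken from
$$\U\triangleq\{u\in L^\infty(0,+\infty;L^q(\om)):\ \|u(t)\|_q\leq M\mbox{ for a.e. }t>0\}.$$
The reaction term is subject to two hypotheses:

\medskip
\noindent$(H_1)$ $f:\mathbb R\to\mathbb R$ is Lipschitz on bounded intervals;

\noindent$(H_2)$ $sf(s)\geq0$ for every real $s$.
\medskip

\noindent For $y_0\in X$ and $u\in\U$, let $y(\cdot;y_0,u)$ be the solution of
\begin{equation}\label{state}
\left\{\begin{array}{ll}
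y_t-\Delta y+f(y)=\chi_\omega u&\mbox{in }\om\times(0,+\infty),\\
y=0&\mbox{on }\partial\om\times(0,+\infty),\\
y(0)=y_0&\mbox{in }\om .
\end{array}\right.
\end{equation}
All equations on $\om$ below carry this boundary condition. We study the problem
$$(P)\qquad T^*(y_0)\triangleq\inf\{T\geq0:\ y(T;y_0,u)=0\mbox{ for some }u\in\U\}.$$
A control $u\in\U$ is \emph{optimal} for $y_0$ if $y(T^*(y_0);y_0,u)=0$ and $u(t)=0$ for $t>T^*(y_0)$. The second condition removes a trivial source of non-uniqueness.

L.~Wang and Q.~Yan \cite{WY} proved, for $q>d$ and $q\geq2$, that optimal controls exist and are bang-bang: $\|u(t)\|_q=M$ for a.e.\ $t<T^*(y_0)$. In the linear theory, the main use of this property is to prove uniqueness. The mean of two optimal controls is again optimal, hence bang-bang, and the ball of $L^q$ is strictly convex. When $f$ is nonlinear, the mean need not steer the state to zero. This paper asks whether uniqueness survives.

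Our first theorem says that it does not, for any nonlinear $f$. It concerns a bounded connected $C^2$ domain $\om_0$ satisfying one of the following conditions:

\medskip
\noindent$(S_1)$ $\om_0$ has a hyperplane of symmetry, and $f$ is odd;

\noindent$(S_2)$ $d\geq2$, and $\om_0$ has two different hyperplanes of symmetry.

\begin{Theorem}\label{Main1}
Let $f$ satisfy $(H_1)$ and $(H_2)$ and not be linear. Assume that $q>d-1$, or that $q=d-1$ and the Lipschitz constant of $f$ on $[-K,K]$ grows at most polynomially in $K$. Let $(S_1)$ or $(S_2)$ hold, and let $\om$ be chosen in either of the following ways:
\begin{itemize}
\item[(a)] $\om=r\om_0$, with $r>0$ small enough;
\item[(b)] $\om=\om_0$, provided that $f\in C^1$ and $f'(s)=f'(0)+\kappa|s|^\alpha+o(|s|^\alpha)$ as $s\to0$, for some $\kappa\neq0$ and $\alpha>0$.
\end{itemize}
Then there are $\omega$, $M$ and $y_0\in X$ for which $(P)$ has at least two optimal controls. The set $\omega$ is a neighbourhood in $\om$ of finitely many hyperplanes. In case (b), $\|y_0\|_\infty$ can be taken arbitrarily small.

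If $d\geq2$ and $\om_0$ is a ball, then ``two'' can be replaced by any integer $N$. In case (a), the smallness required of $r$ then depends on $N$.
\end{Theorem}

Case (b) covers $|s|^\alpha s$ and every odd, real analytic, nonlinear $f$ satisfying $(H_2)$. The condition $q>d-1$ includes all the exponents of \cite{WY}.

\begin{Corollary}\label{Cor}
Let $d\geq2$ and $q>d-1$, and let $f$ satisfy $(H_1)$ and $(H_2)$. Then $(P)$ has a unique optimal control for all $\om,\omega,M,y_0$ if and only if $f$ is linear. The same holds for $d=1$ among odd $f$.
\end{Corollary}

The second theorem shows that, for $q\leq2$, multiplicity can only arise at the initial instant, and only for exceptional data. It needs no symmetry and no smallness.

\begin{Theorem}\label{Main2}
Assume that $\max\{1,d/2\}<q\leq2$, that $f\in C^1$ satisfies $(H_2)$, and that $f'$ is locally Lipschitz. Let $\om$, $\omega$ and $M$ be arbitrary.
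\begin{itemize}
\item[(i)] If $u$ is optimal for $y_0$ and $0<t<T^*(y_0)$, then the state $y(t;y_0,u)$ has exactly one optimal control. Two different optimal trajectories from $y_0$ differ at every time in $(0,T^*(y_0))$.
\item[(ii)] The set of $y_0$ with exactly one optimal control is a dense $G_\delta$ subset of $X$.
\item[(iii)] This set has measure one for every Gaussian measure on $X$ with full support.
\end{itemize}
\end{Theorem}

Both theorems apply to the model case $f(s)=s^3$, $q=2$, with $\om$ an interval, a disc or a three-dimensional ball.

The bang-bang principle in infinite dimensions goes back to Fattorini \cite{Fa}. Mizel and Seidman \cite{MS} derived it from null controllability on measurable sets of times, and G.~Wang \cite{Wa} obtained it, together with uniqueness, for the internally controlled heat equation. Semilinear equations were treated in \cite{PWZ}, \cite{KW} and \cite{WY}. The underlying observability estimate has recently been extended to measurable subsets of space-time \cite{WZ}. We know of no earlier example of two optimal controls for $(P)$, and of no uniqueness theorem for $(P)$ with nonlinear $f$ and $\omega\neq\om$.

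The closest non-uniqueness results are those of Pighin \cite{Pi} and of Christof and Hafemeyer \cite{CH}. They concern tracking functionals, and they produce two minimizers by choosing the tracked state. In $(P)$ there is no such parameter: the target is the origin, and it must be reached exactly. We use a different mechanism. The control is placed near the mirrors of a reflection group, where it has almost no direct effect on the slowest eigenfunction that is odd across all the mirrors. A control that breaks the symmetry can cancel this mode through the reaction term, and a symmetric control cannot. Using the nonlinearity to move in a direction missed by the linear system is the idea of the power series method of Coron and Cr\'epeau \cite{CC}.

Theorem~\ref{Main2} follows a scheme that is classical in finite dimensions \cite{CS}: the initial costate is a supergradient of the value function, and it determines the trajectory. Briani and Cardaliaguet \cite{BC} use the same scheme for the forward--backward systems of mean field games. For parabolic control problems, regularity of value functions is studied in \cite{ACS} for minimal time with a ball as target, and in \cite{KP}, \cite{DJV} for integral costs under smallness or growth conditions. The difficulty in $(P)$ is that the target is a point and the control is localized, so that limits of approximate costates might vanish. Lemma~\ref{Compact} and Proposition~\ref{PMP} exclude this by means of the bang-bang property.

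\begin{Remark}
We do not decide whether uniqueness fails on every domain, or for a prescribed $\omega$. We also do not know whether Theorem~\ref{Main2} holds for $q>2$; its range of exponents meets that of \cite{WY} only when $d=1$ and $q=2$.
\end{Remark}

We rely on two known results. The first concerns the adjoint equation
\begin{equation}\label{adj}
-p_t-\Delta p+ap=0,\qquad |a(x,t)|\leq L .
\end{equation}
Write $\|\xi\|_\omega\triangleq\|\xi\|_{L^{q'}(\omega)}$.

\begin{Lemma}[\cite{PWZ}]\label{Interp}
There are $C_0>0$ and $\gamma\in(0,1)$, depending on $\om,\omega,q,L$, such that every solution of (\ref{adj}) on $[t,t+\ell]$, $0<\ell\leq1$, satisfies
$$\|p(t)\|_2\leq e^{C_0/\ell}\,\|p(t)\|_\omega^{\gamma}\,\|p(t+\ell)\|_2^{1-\gamma}.$$
\end{Lemma}

This form follows from the one with the $L^2(\omega)$ norm, because $\|p(t)\|_{L^2(\omega)}^2\leq C\|p(t)\|_\omega\|p(t)\|_\infty$ and $\|p(t)\|_\infty\leq C\ell^{-d/4}\|p(t+\ell)\|_2$.

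\begin{Lemma}[{\cite[Proposition 3.1 and its proof]{WY}}]\label{Null}
Let $f$ satisfy $(H_1)$, let $E\subset(0,T)$ have positive measure, and let $\bar y\in L^\infty(\om\times(0,T))$. There are $\rho_0,C>0$ such that, for every $w_0\in X$ with $\|w_0\|_\infty\leq\rho_0$, the problem
$$w_t-\Delta w+f(\bar y+w)-f(\bar y)=\chi_\omega\chi_Ev,\qquad w(0)=w_0,\quad w(T)=0$$
has a solution with $\|v\|_\infty+\|w\|_\infty\leq C\|w_0\|_\infty$. The constants depend only on $\om,\omega,E,T$ and the Lipschitz constant of $f$ on $[-\|\bar y\|_\infty-1,\|\bar y\|_\infty+1]$.
\end{Lemma}

For linear $f$, scaling removes the smallness condition on $w_0$.

Section 2 collects basic facts about $(P)$. Theorem~\ref{Main1} and Corollary~\ref{Cor} are proved in Section 3, and Theorem~\ref{Main2} in Section 4. These two sections are independent of each other.

\section{Preliminary results}

The first two propositions adapt arguments of \cite{WY} to our larger range of $q$.

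\begin{Proposition}\label{Well}
For $y_0\in X$ and $u\in\U$, equation (\ref{state}) has a unique mild solution $y\in C([0,+\infty);X)$, and
\begin{equation}\label{compare}
|y(t)|\leq e^{t\Delta}|y_0|+\int_0^te^{(t-s)\Delta}\chi_\omega|u(s)|\,ds .
\end{equation}
If $z_n\to y_0$ in $X$ and $u_n\to u$ weakly star in $\U$, then $y(\cdot;z_n,u_n)\to y$ in $C([0,T];X)$ for every $T$.
\end{Proposition}

\begin{proof}
The operator $e^{t\Delta}:L^q\to X$ is compact, and its norm is at most $Ct^{-d/(2q)}$, which is integrable at $0$. Hence $u\mapsto\int_0^te^{(t-s)\Delta}\chi_\omega u\,ds$ maps weakly star convergent sequences of $\U$ to convergent sequences of $C([0,T];X)$. The contraction principle gives a unique local solution. By $(H_1)$ and $(H_2)$, $f(y)=ay$ with $a\geq0$ bounded on compact time intervals. The maximum principle then gives (\ref{compare}), so the solution is global. The last assertion follows from (\ref{compare}) and Gronwall's inequality.
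\end{proof}

\begin{Proposition}\label{Basic}
\begin{itemize}
\item[(i)] Every $y_0\in X$ has an optimal control, and $T^*$ is continuous on $X$.
\item[(ii)] Every optimal control satisfies $\|\chi_\omega u(t)\|_q=M$ for a.e.\ $t\in(0,T^*(y_0))$. In particular $u=\chi_\omega u$.
\item[(iii)] If $z_n\to y_0$ and $u_n$ is optimal for $z_n$, then a subsequence of $(u_n)$ converges in $L^q(\om\times(0,+\infty))$ to an optimal control for $y_0$.
\end{itemize}
\end{Proposition}

\begin{proof}
(i) By (\ref{compare}) the uncontrolled solution tends to zero in $X$, so $T^*<\infty$ by Lemma~\ref{Null}. Weak star compactness of $\U$ and Proposition~\ref{Well} give existence and lower semicontinuity. If $z_n\to y_0$ and $u$ is optimal for $y_0$, then $y(T^*(y_0);z_n,u)\to0$. For each $\delta>0$, Lemma~\ref{Null} therefore gives $T^*(z_n)\leq T^*(y_0)+\delta$ for large $n$.

(ii) Suppose that $\|\chi_\omega u(t)\|_q\leq M-\e_0$ on a set $E\subset(\delta_0,T^*(y_0))$ of positive measure, with $\e_0,\delta_0>0$. Let $y$ be the optimal state. Apply Lemma~\ref{Null} on $(\delta_0,T^*(y_0))$ with $\bar y=y$ and $w_0=y(\delta)-y(\delta_0)$, where $\delta<\delta_0$ is close to $\delta_0$. The control $\chi_\omega(u+\chi_Ev)$ respects the bound $M$ and takes $y(\delta)$ to zero in time $T^*(y_0)-\delta_0$. So $y_0$ can be steered to zero in time $T^*(y_0)-\delta_0+\delta$, a contradiction.

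(iii) By (i), any weak limit $u$ of $(u_n)$ is optimal for $y_0$. By (ii), the norms $MT^*(z_n)^{1/q}$ of $u_n$ converge to that of $u$. Uniform convexity gives strong convergence.
\end{proof}

We shall also use the logarithmic convexity argument of Agmon and Nirenberg \cite{AN}. Note that the operator need not be semibounded.

\begin{Lemma}\label{Log}
Let $A$ be self-adjoint on a Hilbert space $\mathcal H$. Let $Z\in C([t_1,t_2];\mathcal H)$ belong to $H^1_{loc}(t_1,t_2;\mathcal H)\cap L^2_{loc}(t_1,t_2;D(A))$ and satisfy $\|Z'+AZ\|\leq L\|Z\|$. Where $Z\neq0$, the quotient $\mathcal N\triangleq(AZ,Z)/\|Z\|^2$ satisfies
\begin{equation}\label{freq}
\mathcal N'\leq L^2/2,\qquad |(\log\|Z\|)'+\mathcal N|\leq L .
\end{equation}
If $Z$ vanishes at one point of $[t_1,t_2]$, then $Z\equiv0$.
\end{Lemma}

\begin{proof}
The second inequality is immediate. For the first,
$$\|Z\|^2\mathcal N'=-2\|(A-\mathcal N)Z\|^2+2\big((A-\mathcal N)Z,Z'+AZ\big)\leq L^2\|Z\|^2/2 .$$
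Suppose that $Z(t_0)\neq0$ at an interior point. As long as $Z\neq0$, $\mathcal N$ is bounded above to the right of $t_0$ and bounded below to the left of $t_0$. So $\log\|Z\|$ is bounded below on both sides, and $Z$ has no zero.
\end{proof}

\section{Proof of Theorem~\ref{Main1}}

Both cases of the theorem will be reduced by scaling to the equation
\begin{equation}\label{model}
\mathcal Py+\theta g_\theta(y)=\chi_\omega u,\qquad \mathcal P\triangleq\partial_t-\Delta+c,
\end{equation}
on $\om=\om_0$, where $c\geq0$ is fixed and $\theta>0$ is small. We assume the following.
\begin{itemize}
\item The functions $g_\theta$ are Lipschitz on bounded intervals, uniformly in $\theta$. If $q=d-1$, their Lipschitz constants on $[-K,K]$ are bounded by a fixed polynomial in $K$.
\item The function $f_\theta(s)\triangleq cs+\theta g_\theta(s)$ satisfies $(H_2)$, so that $g_\theta(0)=0$. In case $(S_1)$ it is odd.
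\item As $\theta\to0$, $g_\theta$ converges locally uniformly to a function $g$ that is not a polynomial of degree at most two.
\end{itemize}
In this section, constants never depend on $\theta$ or on the width $\e$ introduced below.

\medskip
\noindent\emph{The reflection group.} Place the origin at the centroid of $\om$, which lies on every hyperplane of symmetry. In case $(S_1)$, let $G$ be generated by the given reflection. In case $(S_2)$, let $G$ be a dihedral group of order $2n$, $n\geq2$, generated by two reflections that preserve $\om$. Such a group exists: if the two given reflections generate an infinite group, then $\om$ is invariant under its closure $O(2)$.

Let $\mathcal R$ be the set of unit normals, in both orientations, to the mirrors of $G$. For $\nu\in\mathcal R$, let $\sigma_\nu$ be the reflection and let $\om_\nu^\pm\triangleq\{x\in\om:\pm x\cdot\nu>0\}$. The control region is
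$$\omega=\omega_\e\triangleq\{x\in\om:\ |x\cdot\nu|<\e\mbox{ for some }\nu\in\mathcal R\}.$$

Let $H$ be the following cyclic group of transformations of functions. In case $(S_1)$ it is generated by $z\mapsto-z\circ\sigma_\nu$. In case $(S_2)$ it consists of the maps $z\mapsto z\circ R$, where $R$ runs over the $n$ rotations of $G$. It preserves equation (\ref{model}) and the set $\U$. We call a function \emph{symmetric} if it is fixed by $H$.

We call $z$ \emph{alternating} if $z\circ\sigma_\nu=-z$ for all $\nu\in\mathcal R$. Alternating functions are symmetric. The orthogonal projection onto them is
$$\Pi z\triangleq|G|^{-1}\sum_{R\in G}(\det R)\,z\circ R .$$
For bounded $z$ we can write
\begin{equation}\label{split}
z-\Pi z=\sum_{\nu\in\mathcal R}k_\nu,\qquad k_\nu\circ\sigma_\nu=k_\nu,\qquad\|k_\nu\|_\infty\leq C\|z\|_\infty .
\end{equation}
Indeed, write $R$ as a product $\sigma_1\cdots\sigma_l$ of reflections and put $z_i=(-1)^iz\circ\sigma_1\cdots\sigma_i$. Then $z-(\det R)z\circ R$ is the sum of the functions $z_{i-1}-z_i=z_{i-1}+z_{i-1}\circ\sigma_i$.

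Let $Q$ be the intersection of $\om$ with an open chamber of $G$. It is connected, since a path in $\om$ can be folded into the closed chamber and then translated slightly into the open one. Restriction to $Q$ identifies the operator $-\Delta+c$ on alternating functions with its Dirichlet realization on $Q$. Hence its least eigenvalue $\lambda>0$ on alternating functions is simple. Let $\phi$ be a corresponding eigenfunction with $\|\phi\|_2=1$. It is Lipschitz, vanishes on the mirrors, and has a strict sign in each chamber. Consequently
\begin{equation}\label{weak}
\|\phi\|_{L^{q'}(\omega_\e)}\leq C\e^{1+1/q'} .
\end{equation}
By positivity of the heat semigroup of $Q$,
\begin{equation}\label{contract}
\big\la|e^{t(\Delta-c)}z|,|\phi|\big\ra\leq e^{-\lambda t}\big\la|z|,|\phi|\big\ra\quad\mbox{for alternating }z .
\end{equation}

\medskip
\noindent\emph{Trajectories controlled from the mirrors.} Given $\nu\in\mathcal R$ and a function $v$, its \emph{fold} $v^\flat$ equals $v$ where $x\cdot\nu\geq0$ and $v\circ\sigma_\nu$ elsewhere. Let $\W_\nu$ be the linear space of folds of the solutions of
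$$\mathcal Pv=h,\qquad v(0)=0,\qquad v(t)=0\mbox{ for }t\geq2,$$
where $h$ is bounded and is supported, in the space variable, in a compact subset of $\om_\nu^-$. By Lemma~\ref{Null}, any such $h$ given on $(0,1)$ can be continued to $(1,2)$ so that
\begin{equation}\label{close}
v(2)=0,\qquad\|v\|_{L^\infty(\om\times(1,2))}\leq C\|v(1)\|_\infty .
\end{equation}
The space $\W\triangleq\sum_\nu\W_\nu$ is invariant under $G$.

The next lemma realizes folds approximately by controls in $\omega_\e$. Fix a smooth $\eta:\mathbb R\to[0,1]$ with $\eta(s)+\eta(-s)=1$ and $\eta=1$ on $[1/2,\infty)$. Put $\eta_\e(x)\triangleq\eta(x\cdot\nu/\e)$.

\begin{Lemma}\label{Fold}
Let $\mathcal Pv=k+h$, with $v(0)=0$ and $v=k=h=0$ for $t\geq3$. Assume that $k\circ\sigma_\nu=k$, that $h=0$ where $x\cdot\nu>-\e$, and that $\|k\|_\infty+\|h\|_\infty\leq A$. Then $v^\e\triangleq\eta_\e v+(1-\eta_\e)\,v\circ\sigma_\nu$ satisfies
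$$\mathcal Pv^\e=k+\chi_{\omega_\e}u,\qquad\|u(t)\|_q\leq CA\e^{-1/q'},\qquad\|v^\e-v^\flat\|_\infty\leq CA\e .$$
\end{Lemma}

\begin{proof}
Parabolic $L^p$ estimates give $\|\nabla v\|_\infty\leq CA$, so the extension of $v$ by zero is Lipschitz in $x$. Hence $\tilde v\triangleq v-v\circ\sigma_\nu$ satisfies $|\tilde v|\leq CA\e$ where $|x\cdot\nu|<\e$. This gives the last estimate. The terms containing $h$ are removed by the cutoffs, so
$$\mathcal Pv^\e=k-2\nabla\eta_\e\cdot\nabla\tilde v-(\Delta\eta_\e)\tilde v .$$
The last two terms are bounded by $CA/\e$ and supported in $\omega_\e$, which has measure at most $C\e$.
\end{proof}

\noindent\emph{Reaching the mode $\phi$ through the reaction term.} In case $(S_2)$ put $b_*\triangleq0$. In case $(S_1)$ put $b_*\triangleq e^{-\mu t}\phi_*$, where $\phi_*$ is an alternating eigenfunction of $-\Delta+c$ with eigenvalue $\mu\geq4\lambda$. In both cases $b_*$ is alternating, $\mathcal Pb_*=0$ and $\la b_*,\phi\ra=0$. For $w\in b_*+\W$, define
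$$J(w)\triangleq\int_0^\infty e^{\lambda t}\la g(w(t)),\phi\ra\,dt .$$
Define $J_\theta$ in the same way with $g_\theta$ in place of $g$. Then $J_\theta(w)\to J(w)$ as $\theta\to0$.

\begin{Lemma}\label{Generate}
There is $w\in b_*+\W$ with $J(w)\neq J(b_*)$.
\end{Lemma}

\begin{proof}
Suppose that $J$ is constant on $b_*+\W$. Fix $\nu\in\mathcal R$, choose coordinates with $x\cdot\nu=x_1$, and put $t_0=1/2$.

\medskip
\noindent\emph{Step 1. To find $b\in b_*+\W$, odd in $x_1$, and $x_0\in\om\cap\{x_1=0\}$, such that $b$ is smooth near $(x_0,t_0)$, $\partial_1b(x_0,t_0)\neq0$ and $\partial_1\phi(x_0)\neq0$.}

By Hopf's lemma, $\partial_1\phi(x_0)\neq0$ whenever $x_0$ lies on no other mirror. In case $(S_1)$ take $b=b_*$. By uniqueness in the Cauchy problem, $\partial_1\phi_*$ does not vanish identically on the mirror, and this provides $x_0$.

In case $(S_2)$, take $x_0$ on no other mirror, and take $\nu'\in\mathcal R$ with $x_0\cdot\nu'>0$. Let $K(t,x,x')$ be the Dirichlet heat kernel of $\om$. The function $\partial_{x_1}K(t,x_0,\cdot)$ is analytic in $\om$. It is not identically zero for small $t$, because $\partial_1e^{t\Delta}\psi(x_0)\to\partial_1\psi(x_0)$ for test functions $\psi$. So it does not vanish identically on $\om_{\nu'}^-$. By Duhamel's formula, some $v^\flat\in\W_{\nu'}$ has $\partial_1v^\flat(x_0,t_0)\neq0$. Take $b=v^\flat-v^\flat\circ\sigma_\nu$.

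\medskip
\noindent\emph{Step 2. To show that small elements of $\W_\nu$ cannot concentrate at $(x_0,t_0)$.}

A non-negative source on $(0,1)$ gives $a\in\W_\nu$ with $a(x_0,t_0)=1$. Since $g'''\neq0$ as a distribution, there is $\varphi\in C_c^\infty(\mathbb R)$ with $\int g\varphi'''=-1$. The function
$$\Psi(r,\tau)\triangleq\int_{\mathbb R}g(r+s\tau)\varphi(s)\,ds$$
is locally Lipschitz, is smooth for $\tau>0$, and has $\partial_r^3\Psi(0,1)=1$. Choose $\delta\in(0,1)$ such that $\partial_r^3\Psi\geq1/2$ for $|r|\leq2\delta$ and $|\tau-1|\leq\delta$. Choose a small cylinder $U\subset\om\times(0,1)$, centred at $(x_0,t_0)$, on which $|b|\leq\delta$, $|a-1|\leq\delta$, and $\phi b$ has one sign with $|\phi b|\geq c_1x_1^2$ for some $c_1>0$.

Let $z\in\W_\nu$ with $\|z\|_\infty\leq\delta$. For every real $s$,
$$J(b+sa+z)+J(b+sa-z)-2J(b+sa)=0 .$$
Integrate this against $\varphi(s)$. Since $\phi,b$ are odd in $x_1$ and $a,z$ are even, we obtain
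$$\int_0^2\!\!\int_{\om_\nu^+}e^{\lambda t}\phi\,[S(b)-S(-b)]\,dx\,dt=0,$$
where $S(r)\triangleq\Psi(r+z,a)+\Psi(r-z,a)-2\Psi(r,a)$. Everywhere $|S(\pm b)|\leq C|z|$. On $U$ we have $S'(r)\geq z^2/2$ for $|r|\leq\delta$. There the integrand has the sign of $\phi b$ and modulus at least $c_1x_1^2z^2$. Therefore
\begin{equation}\label{noconc}
\int_Ux_1^2z^2\,dx\,dt\leq C\sup_{(\om\times(0,2))\setminus U}|z| ,
\end{equation}
with $C$ independent of $z$.

\medskip
\noindent\emph{Step 3. To contradict (\ref{noconc}).}

Let $\psi\geq0$ be a non-zero test function supported in $\{x_1<0\}\times(0,1)$. Let $V_0$ be its convolution with the fundamental solution of the heat equation on $\mathbb R^d\times\mathbb R$, and put $V=\partial_1^5V_0$. Then
$$|V(x,t)|\leq C(1+|x|+|t|^{1/2})^{-d-5}.$$
Moreover $V\not\equiv0$ on $\{x_1>0\}$. Otherwise $V_0(\cdot,1)$, which is positive and decays at infinity, would be a polynomial in $x_1$ there. Scale $\psi$ so that $|V|\leq\delta/2$, and set
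$$V_\rho(x,t)=e^{-ct}V\big((x-x_0)/\rho,(t-t_0)/\rho^2\big).$$
For small $\rho$, the source $h=\mathcal PV_\rho$ has compact support in $\om_\nu^-\times(0,1)$, and $V_\rho=O(\rho^{d+5})$ outside $U$. By the maximum principle, the solution $v$ in $\om$ with this source and $v(0)=0$ equals $V_\rho+O(\rho^{d+5})$ for $0\leq t\leq1$. Continue it as in (\ref{close}) and take $z=v^\flat$. Then $\|z\|_\infty\leq\delta$. The left side of (\ref{noconc}) is at least $c_2\rho^{d+4}$ with $c_2>0$, and the right side is $O(\rho^{d+5})$. This is impossible for small $\rho$.
\end{proof}

Fix $w$ as in Lemma~\ref{Generate}. Choose $\beta\in(0,1/8)$ such that $(1+4\beta)\lambda$ is smaller than the second eigenvalue of $-\Delta+c$ on alternating functions. Define
\begin{equation}\label{param}
y_0\triangleq b_*(0)+\theta J_\theta(w)\phi,\qquad\e\triangleq\theta^{3/2+\beta},\qquad M\triangleq m\e^{-1/q'},\qquad T\triangleq\frac{|\log\theta|}{2\lambda},
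\end{equation}
where $m$ is fixed in the next proposition. Note that $y_0$ is symmetric and that $e^{-\lambda T}=\theta^{1/2}$.

\begin{Proposition}\label{Fast}
There is $m>0$ such that, for all small $\theta$, some control in $\U$ steers (\ref{model}) from $y_0$ to zero at time $T+1$.
\end{Proposition}

\begin{proof}
\emph{Step 1. To build an approximate trajectory.}

We have $\|g_\theta(w(t))\|_\infty\leq Ce^{-4\lambda t}$. Let $\zeta$ be the alternating solution of
$$\mathcal P\zeta=-\Pi g_\theta(w),\qquad\zeta(0)=J_\theta(w)\phi .$$
The initial value is chosen so that
$$\la\zeta(t),\phi\ra=\int_t^\infty e^{\lambda(s-t)}\la g_\theta(w(s)),\phi\ra\,ds=O(e^{-4\lambda t}).$$
The part of $\zeta$ orthogonal to $\phi$ is estimated in $L^2$ by the spectral gap. With the smoothing from $L^2$ to $L^\infty$, this gives
\begin{equation}\label{zeta}
\|\zeta(t)\|_\infty\leq Ce^{-(1+4\beta)\lambda t}.
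\end{equation}

The function $\Pi g_\theta(w)-g_\theta(w)$ is bounded and is annihilated by $\Pi$. It vanishes for $t\geq2$, because $g_\theta(b_*)$ is alternating. By (\ref{split}) it equals $\sum_\nu k_\nu$, where each $k_\nu$ is bounded, is invariant under $\sigma_\nu$, and vanishes for $t\geq2$. By Lemma~\ref{Null} there are bounded $h_\nu$, supported in a fixed closed ball of $\om_\nu^-$ and in $2\leq t\leq3$, such that the solution of
$$\mathcal Pv_\nu=k_\nu+h_\nu,\qquad v_\nu(0)=0$$
vanishes for $t\geq3$.

Apply Lemma~\ref{Fold} to each $v_\nu$. Apply it also, with $k=0$, to each of the folds that make up $w-b_*$, and let $w^\e$ be the resulting approximation of $w$. Then
$$Y\triangleq w^\e+\theta\zeta+\theta\sum_\nu v_\nu^\e$$
satisfies $Y(0)=y_0$ and
$$\mathcal PY+\theta g_\theta(w)=\chi_{\omega_\e}u_1,\qquad\|u_1(t)\|_q\leq m\e^{-1/q'},\qquad\|Y-w\|_\infty\leq C\theta,$$
for some $m>0$ independent of $\theta$. This fixes $m$. For $t\geq3$ we have $Y=b_*+\theta\zeta$.

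\medskip
\noindent\emph{Step 2. To show that $u_1$ brings the state to size $o(\e)$.}

Let $y$ solve (\ref{model}) with datum $y_0$ and control $u_1$. Then $\mathcal P(y-Y)=\theta(g_\theta(w)-g_\theta(y))$. As long as $\|y-Y\|_\infty\leq1$,
$$\|(y-Y)(t)\|_\infty\leq C\theta\int_0^t\big(\|(y-Y)(s)\|_\infty+\theta\big)\,ds .$$
Since $\theta T\to0$, Gronwall's inequality gives $\|y-Y\|_\infty\leq C\theta^2T$ on all of $[0,T]$. By (\ref{param}) and (\ref{zeta}),
$$\delta_1\triangleq\|y(T)\|_\infty\leq C(\theta^2+\theta^{3/2+2\beta}+\theta^2T)\leq C\theta^\beta\e .$$

\medskip
\noindent\emph{Step 3. To reach zero exactly.}

Fix $\nu\in\mathcal R$. Apply Lemma~\ref{Null} to $f_\theta$ on $(T,T+1)$, with $\bar y=0$ and with a fixed ball compactly contained in $\om_\nu^\mp$ as control region. We obtain two trajectories $y_\pm$ of the nonlinear equation from $y(T)$ to $0$, whose states and controls are bounded by $C\delta_1$. Their difference starts from zero and has a source bounded by $C\delta_1$. Hence $\|\nabla(y_+-y_-)\|_\infty\leq C\delta_1$.

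The function $\hat y\triangleq\eta_\e y_++(1-\eta_\e)y_-$ also goes from $y(T)$ to $0$. The cutoffs remove both controls, and
\begin{align*}
\hat y_t-\Delta\hat y+f_\theta(\hat y)={}&-2\nabla\eta_\e\cdot\nabla(y_+-y_-)-(\Delta\eta_\e)(y_+-y_-)\\
&+f_\theta(\hat y)-\eta_\e f_\theta(y_+)-(1-\eta_\e)f_\theta(y_-).
\end{align*}
The right side is supported in $\omega_\e$ and bounded by $C\e^{-2}\delta_1$. Its $L^q(\om)$ norm is at most $C\theta^\beta\e^{-1/q'}$, which is less than $M$ for small $\theta$. We use it as the control on $(T,T+1)$.
\end{proof}

\begin{Proposition}\label{Slow}
For all small $\theta$, no symmetric control in $\U$ steers (\ref{model}) from $y_0$ to zero at time $T+1$.
\end{Proposition}

\begin{proof}
Let $u\in\U$ be symmetric. Its state $y$ is then symmetric too.

\medskip
\noindent\emph{Step 1. To bound $y$.}

For $t\leq1$, the Gaussian bound on the heat kernel gives
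$$\|K(t,x,\cdot)\|_{L^{q'}(\omega_\e)}\leq Ct^{-\frac12-\frac{d-1}{2q}}\min\{\e,\sqrt t\}^{1/q'} .$$
For $t\geq1$ this norm is at most $C\e^{1/q'}e^{-t/C}$. By (\ref{compare}) and the choice of $M$, we get $\|y\|_\infty\leq C$ if $q>d-1$, and $\|y\|_\infty\leq C|\log\theta|$ if $q=d-1$. In both cases, on an interval containing the values of $y$ and $b_*$, the function $g_\theta$ has a Lipschitz constant $L\leq C|\log\theta|^C$.

\medskip
\noindent\emph{Step 2. To bound $D\triangleq\Pi y-b_*$.}

We claim that, pointwise,
\begin{equation}\label{key}
|\Pi g_\theta(y)-g_\theta(b_*)|\leq L|D| .
\end{equation}
In case $(S_1)$ this holds because $y$ and $g_\theta(y)$ are alternating. In case $(S_2)$, $b_*=0$, and every symmetric $z$ has $\Pi z=(z-z\circ\sigma_\nu)/2$. Applying this to $y$ and to $g_\theta(y)$ gives (\ref{key}).

Now $D(0)=\theta J_\theta(w)\phi$ and $\mathcal PD=-\theta\Pi g_\theta(y)+\Pi(\chi_{\omega_\e}u)$. By (\ref{weak}),
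\begin{equation}\label{small}
\big\la\chi_{\omega_\e}|u(t)|,|\phi|\big\ra\leq C\e .
\end{equation}
Let $B\triangleq\sup_{t\leq T+1}\la|D(t)|,|\phi|\ra$. Duhamel's formula, with (\ref{contract}), (\ref{key}) and (\ref{small}), gives
$$B\leq C\theta+\lambda^{-1}(\theta LB+C\theta+C\e).$$
Since $\theta L\to0$, it follows that $B\leq C\theta$.

\medskip
\noindent\emph{Step 3. To show that the mode $\phi$ survives.}

Test (\ref{model}) with $e^{\lambda t}\phi$. Using (\ref{key}), (\ref{small}) and $e^{\lambda T}=\theta^{-1/2}$, we find
\begin{align*}
e^{\lambda(T+1)}\la y(T+1),\phi\ra&=\theta J_\theta(w)-\theta\int_0^{T+1}e^{\lambda t}\la g_\theta(b_*),\phi\ra\,dt+O\big((\theta LB+\e)\theta^{-1/2}\big)\\
&=\theta\big(J(w)-J(b_*)+o(1)\big),
\end{align*}
uniformly in $u$. By the choice of $w$, this is not zero for small $\theta$.
\end{proof}

We can now prove the first theorem and its corollary.

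\begin{proof}[Proof of Theorem~\ref{Main1}]
Consider $(P)$ for equation (\ref{model}), with the data (\ref{param}) and small $\theta$. It has an optimal control $u^*$. By Proposition~\ref{Fast}, $T^*(y_0)\leq T+1$, so the optimal state vanishes at time $T+1$. By Proposition~\ref{Slow}, $u^*$ is not symmetric. As $y_0$ is symmetric, the whole $H$-orbit of $u^*$ consists of optimal controls, and it has at least two elements.

If $\om_0$ is a ball and $d\geq2$, use $(S_2)$ and take for $n$ a prime number with $n\geq N$. The stabilizer of $u^*$ is a proper subgroup of $H$, hence trivial. The orbit then has $n$ elements.

It remains to return to (\ref{state}). In case (a), take $c=0$, $g_\theta=g=f$ and $\theta=r^2$. A polynomial of degree at most two that satisfies $(H_2)$ is linear, so $g$ is admissible. The change of variables $(x,t)\mapsto(rx,r^2t)$ turns the problem for (\ref{model}) into $(P)$ on $r\om_0$, with control region $r\omega_\e$ and bound $r^{d/q-2}M$.

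In case (b), take $c=f'(0)\geq0$, $\theta=\delta^\alpha$ and
$$g_\theta(s)=\delta^{-1-\alpha}\big(f(\delta s)-c\delta s\big).$$
Since $g_\theta'(s)=\delta^{-\alpha}(f'(\delta s)-c)$, the assumptions on $g_\theta$ hold, with $g(s)=\kappa|s|^\alpha s/(1+\alpha)$. Multiplying states and controls by $\delta$ turns the problem for (\ref{model}) into $(P)$ on $\om_0$, with bound $\delta M$ and datum $\delta y_0$. This datum tends to zero with $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor}]
If $f$ is linear, the mean of two optimal controls is optimal. They then coincide by Proposition~\ref{Basic}(ii) and strict convexity. If $f$ is not linear, apply Theorem~\ref{Main1}(a) to a ball.
\end{proof}

\section{Proof of Theorem~\ref{Main2}}

The hypotheses of Theorem~\ref{Main2} are in force in this section. When $\|\xi\|_\omega\neq0$, put
$$F(\xi)\triangleq\|\xi\|_\omega^{1-q'}\chi_\omega|\xi|^{q'-2}\xi .$$
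This is the only element $v$ of the unit ball of $L^q(\om)$ with $\la\xi,\chi_\omega v\ra=\|\xi\|_\omega$. A non-zero solution $p\in C([0,T);L^2(\om))$ of (\ref{adj}) belongs to $C([0,T);X)$. By Lemmas~\ref{Log} and~\ref{Interp}, it satisfies $\|p(t)\|_\omega>0$ for all $t\in[0,T)$.

Let $u$ be optimal for $y_0\neq0$, with state $y$. A \emph{costate} of $u$ is a non-zero solution $p\in C([0,T^*(y_0));X)$ of (\ref{adj}), with $a=f'(y)$, such that
\begin{equation}\label{max}
u(t)=-MF(p(t))\quad\mbox{for a.e. }t\in(0,T^*(y_0)).
\end{equation}
No bound on $p$ is required near the final time. We first construct costates. The main point is that a sequence of adjoint states cannot escape to high frequencies if the controls it generates converge strongly.

\begin{Lemma}\label{Compact}
Let $T_n\to T>0$, and let $p_n$ solve (\ref{adj}) on $[0,T_n]$ with potential $a_n$, where $|a_n|\leq L$ and $\|p_n(0)\|_2=1$. Assume that, for every $T'<T$, $a_n\to a$ uniformly on $\om\times(0,T')$ and $F(p_n)\to v$ in $L^q(\om\times(0,T'))$. Then a subsequence of $(p_n)$ converges, in $C([0,T'];X)$ for every $T'<T$, to a non-zero solution $p$ of (\ref{adj}) with $F(p)=v$.
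\end{Lemma}

\begin{proof}
By parabolic smoothing and a diagonal argument, it is enough to show that $\|p_n(t_1)\|_2$ is bounded for each $t_1\in(0,T)$. Suppose that it tends to infinity along a subsequence. By (\ref{freq}) with $A=\Delta$, the function
$$\Lambda_n(t)\triangleq\|\nabla p_n(t)\|_2^2/\|p_n(t)\|_2^2+L^2t/2$$
is non-decreasing, and $(\log\|p_n\|_2)'=\Lambda_n+O(1)$. Hence $\Lambda_n(t_1)\to\infty$.

\medskip
\noindent\emph{Step 1. To find one test function that detects $p_n$ at most times.}

We have $\|v(t)\|_q=1$ for a.e.\ $t$. Take a Lebesgue point $t_*\in(t_1,T)$ of $v$, and $\psi\in C_c^\infty(\omega)$ with $\|\psi-v(t_*)\|_q<1/4$. Put
$$m_n(t)\triangleq\la p_n(t),\psi\ra,\qquad E_n\triangleq\{t:\|F(p_n(t))-\psi\|_q\leq1/2\}.$$
Then
\begin{equation}\label{good}
m_n(t)\geq\tfrac12\|p_n(t)\|_\omega\quad\mbox{for }t\in E_n .
\end{equation}
There are $C,\kappa>0$, independent of $n$, such that for $0<s\leq\min\{1,t\}$,
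\begin{equation}\label{local}
|m_n(t-s)-m_n(t)|\leq Cs\|p_n(t)\|_\omega+Ce^{-\kappa/s}\|p_n(t)\|_2 .
\end{equation}
Indeed, $m_n(t-s)=\la p_n(t),\varphi(t)\ra$, where $\varphi_t-\Delta\varphi+a_n\varphi=0$ and $\varphi(t-s)=\psi$. The maximum principle gives $\|\varphi(t)-\psi\|_\infty\leq Cs$. The Gaussian bound gives $|\varphi(t)|\leq Ce^{-\kappa/s}$ outside $\omega$.

With $C_0$ and $\gamma$ from Lemma~\ref{Interp}, set
$$C_1\triangleq(C_0+3)/\gamma,\qquad R\triangleq2C_1+5,\qquad\sigma\triangleq\min\{1/2,\kappa/(4C_1)\}.$$
Since $t_*$ is a Lebesgue point and $F(p_n)\to v$, there is a compact interval $I\subset(t_1,T)$ of positive length such that
\begin{equation}\label{dense}
|I\setminus E_n|\leq\frac{\sigma}{4R}|I|\quad\mbox{for all large }n .
\end{equation}
From now on $n$ is large, and we drop it from the notation.

\medskip
\noindent\emph{Step 2. To find an interval on which the frequency is nearly constant.}

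We argue as in Borel's growth lemma. Starting from the left endpoint of $I$, define $s_{k+1}=s_k+R\Lambda(s_k)^{-1/2}$ for as long as these points stay in $I$. The intervals $[s_k,s_{k+1}]$ with $\Lambda(s_{k+1})>2\Lambda(s_k)$ have geometrically decreasing lengths. Together with the leftover piece of $I$, they have total length $O(\Lambda(t_1)^{-1/2})$. So the other intervals cover at least half of $I$.

By (\ref{dense}), one of them, $I'=[s_k,s_k+R\ell]$ with $\ell=\Lambda(s_k)^{-1/2}$, satisfies $|I'\setminus E|\leq\sigma\ell/2$. Note that $\ell\to0$ as $n\to\infty$. On $I'$,
\begin{equation}\label{rate}
\tfrac12\ell^{-2}\leq(\log\|p\|_2)'\leq3\ell^{-2}.
\end{equation}
The upper bound and Lemma~\ref{Interp} give
\begin{equation}\label{obs}
\|p(t)\|_2\leq e^{C_1/\ell}\|p(t)\|_\omega\quad\mbox{for }s_k\leq t\leq s_k+(R-1)\ell .
\end{equation}

\medskip
\noindent\emph{Step 3. To reach a contradiction.}

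Every subinterval of $I'$ of length $\sigma\ell$ meets $E$. Start from a point $t''\in E\cap[s_k+(R-2)\ell,s_k+(R-1)\ell]$. Move backwards through points of $E$, by steps $s\in[\sigma\ell,2\sigma\ell]$, until a point $t'\in[s_k,s_k+\ell]$ is reached. At each step, $e^{-\kappa/s}e^{C_1/\ell}\leq e^{-C_1/\ell}\leq s$. So (\ref{good}), (\ref{local}) and (\ref{obs}) give
$$m(t-s)\geq(1-4Cs)\,m(t).$$
The steps add up to at most $R\ell$, which tends to zero. Hence $m(t')\geq m(t'')/2$, and
$$\|p(t'')\|_2\leq2e^{C_1/\ell}m(t'')\leq4e^{C_1/\ell}\|\psi\|_2\,\|p(t')\|_2 .$$
On the other hand, $t''-t'\geq(R-3)\ell$, so (\ref{rate}) gives $\|p(t'')\|_2\geq e^{(C_1+1)/\ell}\|p(t')\|_2$. The two estimates are incompatible for small $\ell$.
\end{proof}

The bang-bang property supplies the strong convergence required in Lemma~\ref{Compact}.

\begin{Proposition}\label{PMP}
Let $u^*$ be optimal for $y_0\neq0$. Put $T=T^*(y_0)$ and $\U^*\triangleq\frac12(u^*+\U)$. Let $z_n\to y_0$ in $X$ and $T_n\to T$. Let $u_n$ minimize $\|y(T_n;z_n,u)\|_2$ over $\U^*$, with state $y_n$, and suppose that $y_n(T_n)\neq0$. Let $p_n$ solve (\ref{adj}) with $a=f'(y_n)$ and $p_n(T_n)=y_n(T_n)$. Then a subsequence of $p_n/\|p_n(0)\|_2$ converges to a costate of $u^*$, in $C([0,T'];X)$ for every $T'<T$.

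In particular, every optimal control for a non-zero datum has a costate.
\end{Proposition}

\begin{proof}
Minimizers exist by Proposition~\ref{Well}. Write $u_n=\frac12(u^*+v_n)$ with $v_n\in\U$. The first order condition is
$$\int_0^{T_n}\la p_n,\chi_\omega(v-v_n)\ra\,dt\geq0\quad\mbox{for all }v\in\U,$$
so $v_n=-MF(p_n)$ on $(0,T_n)$.

Let $v$ be the weak star limit of a subsequence of $(v_n)$. Since $u^*\in\U^*$, we have $\|y_n(T_n)\|_2\to0$. Hence $\frac12(u^*+v)$ steers $y_0$ to zero at time $T$. By Proposition~\ref{Basic}(ii) and strict convexity, $v=u^*$ on $(0,T)$. For $T'<T$ and large $n$, both $v_n(t)$ and $u^*(t)$ have norm $M$ for a.e.\ $t<T'$. So the convergence is strong in $L^q(\om\times(0,T'))$. The potentials converge uniformly by Proposition~\ref{Well}, and Lemma~\ref{Compact} applies.

For the last assertion, take $z_n=y_0$ and $T_n=T-1/n$.
\end{proof}

The next result is the only place where we use $q\leq2$ and the Lipschitz continuity of $f'$.

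\begin{Proposition}\label{Cauchy}
Let $u_1,u_2$ be optimal for the same $y_0\neq0$, with states $y_1,y_2$ and costates $p_1,p_2$. Then $u_1=u_2$ in each of the following cases:
\begin{itemize}
\item[(a)] $p_2(0)$ is a positive multiple of $p_1(0)$;
\item[(b)] $y_1=y_2$ on a non-empty open interval $I\subset(0,T^*(y_0))$.
\end{itemize}
\end{Proposition}

\begin{proof}
Fix $T'<T^*(y_0)$. On $[0,T']$ the functions $y_i,p_i$ are bounded, and $\|p_i\|_\omega$ is bounded away from zero. Since $q'\geq2$, it follows that
\begin{align*}
\|F(p_1)-F(p_2)\|_2&\leq C\|p_1-p_2\|_2,\\
\|f'(y_1)p_1-f'(y_2)p_2\|_2&\leq C(\|y_1-y_2\|_2+\|p_1-p_2\|_2).
\end{align*}
By (\ref{max}), the pair $Z=(y_1-y_2,p_1-p_2)$ satisfies the hypotheses of Lemma~\ref{Log} in $L^2(\om)\times L^2(\om)$, with $A=\mathrm{diag}(-\Delta,\Delta)$. So it is enough to make $Z$ vanish at one time, after multiplying $p_1$ by a positive constant. In case (a) this is possible at $t=0$.

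In case (b), $u_1=u_2$ on $I$. By (\ref{max}), $p_2=k(t)p_1$ on $\omega\times I$, with $k(t)>0$. For $\psi\in C_c^\infty(\omega)$, the locally Lipschitz functions $m_i=\la p_i,\psi\ra$ satisfy $m_2=km_1$ and
$$m_2'=\la p_2,f'(y_1)\psi-\Delta\psi\ra=km_1' .$$
Near any time in $I$ we can choose $\psi$ with $m_1\neq0$, and then $k'=(m_2/m_1)'=0$. Thus $k$ is constant. The function $p_2-kp_1$ solves (\ref{adj}) on $I$ and vanishes on $\omega\times I$. By Lemma~\ref{Interp} it vanishes on $\om\times I$.
\end{proof}

We now relate the initial costate to the variation of $T^*$. We do not know whether $T^*$ is locally Lipschitz, so the case $\Theta=0$ below has to be allowed.

\begin{Proposition}\label{Sens}
Let $u$ be optimal for $y_0\neq0$, with costate $p$. There is $\Theta\geq0$ with the following property. If $h\in X$ and $\tau\in\mathbb R$ satisfy $\la p(0),h\ra<\tau\Theta$, then
$$T^*(y_0+sh)\leq T^*(y_0)+s\tau\quad\mbox{for all small }s>0 .$$
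\end{Proposition}

\begin{proof}
Let $y$ be the state and $T=T^*(y_0)$. By (\ref{max}), $u$ is bounded on $\om\times(0,T')$ for each $T'<T$, so $y\in H^1_{loc}(0,T;L^2(\om))$. Fix $t_1\in(0,T)$ at which $y$ is differentiable in $L^2(\om)$, and put
$$z\triangleq y(t_1),\qquad\Theta\triangleq-\la p(t_1),y_t(t_1)\ra .$$
The control $u^*=u(t_1+\cdot)$ is optimal for $z$, and $T^*(z)=T-t_1$.

Suppose that $T^*(y_0+s_nh)>T+s_n\tau$ for a sequence $s_n\downarrow0$. We must show that $\la p(0),h\ra\geq\tau\Theta$. The states $z_n\triangleq y(t_1+s_n\tau;y_0+s_nh,u)$ tend to $z$ in $X$ and satisfy $T^*(z_n)>T-t_1$. Moreover,
\begin{equation}\label{dir}
(z_n-z)/s_n\to w(t_1)+\tau y_t(t_1)\quad\mbox{in }L^2(\om),
\end{equation}
where $w_t-\Delta w+f'(y)w=0$ and $w(0)=h$. For $0\leq r\leq1$, let
$$j_n(r)\triangleq\min_{v\in\frac12(u^*+\U)}\tfrac12\big\|y\big(T-t_1;z+r(z_n-z),v\big)\big\|_2^2 .$$
This is a minimum of uniformly Lipschitz $C^1$ functions of $r$, and $j_n(0)=0<j_n(1)$. So $j_n'(r_n)$ exists and is positive at some $r_n\in(0,1)$. Since $j_n\geq0$, we have $j_n(r_n)>0$. Take a minimizer at $r_n$, and let $p_n$ be its adjoint state as in Proposition~\ref{PMP}. Then
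$$\la p_n(0),z_n-z\ra=j_n'(r_n)>0 .$$

By Proposition~\ref{PMP}, a subsequence of $p_n/\|p_n(0)\|_2$ converges to a costate of $u^*$. By the proof of Proposition~\ref{Cauchy}(b), this costate is a positive multiple of $p(t_1+\cdot)$. Since $\la p,w\ra$ is constant in time, (\ref{dir}) yields
$$0\leq\la p(t_1),w(t_1)+\tau y_t(t_1)\ra=\la p(0),h\ra-\tau\Theta .$$
Finally, the choice $h=0$, $\tau=-1$ shows that $\Theta\geq0$.
\end{proof}

We close the section with the proof of the second theorem.

\begin{proof}[Proof of Theorem~\ref{Main2}]
(i) Let $v$ be optimal for $y(t;y_0,u)$. The control that follows $u$ on $(0,t)$ and $v(\cdot-t)$ afterwards is optimal for $y_0$. By Proposition~\ref{Cauchy}(b) it equals $u$, so $v=u(t+\cdot)$. If two optimal trajectories from $y_0$ agree at a time $t\in(0,T^*(y_0))$, they therefore agree after $t$. By Proposition~\ref{Cauchy}(b) they are identical.

(ii) Let $\varrho(y_0)$ be the diameter, in $L^q(\om\times(0,+\infty))$, of the set of optimal controls for $y_0$. By Proposition~\ref{Basic}(iii), $\varrho$ is upper semicontinuous, so $\{\varrho=0\}$ is a $G_\delta$ set. It is dense by (i), because $y(t;y_0,u)\to y_0$ as $t\downarrow0$.

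(iii) Let $\mu$ be a Gaussian measure on $X$ with full support. Its Cameron--Martin space is dense in $X$, and translations by elements of this space preserve $\mu$-null sets \cite{Bo}. Choose in it a sequence $(h_j)$ that is dense in $X$. For $z\in X$, define
$$D_j^+(z)\triangleq\limsup_{s\downarrow0}\frac{T^*(z+sh_j)-T^*(z)}{s},\qquad
D_j^-(z)\triangleq\liminf_{s\downarrow0}\frac{T^*(z)-T^*(z-sh_j)}{s}.$$
Let $A_j$ be the set of $z$ at which $D_j^+(z)=-\infty$ or $D_j^+(z)<D_j^-(z)$. It is a Borel set, since $T^*$ is continuous.

By the Denjoy--Young--Saks theorem \cite[Chapter IX]{Sa}, the upper right derivative of any real function on $\mathbb R$ is almost everywhere greater than $-\infty$ and not smaller than its lower left derivative. So $A_j$ meets each line parallel to $h_j$ in a Lebesgue null set. By Fubini's theorem, $\mu(A_j-sh_j)=0$ for a.e.\ $s$, and hence $\mu(A_j)=0$.

Now let $y_0$ have two different optimal controls. Let $p_1,p_2$ be costates for them, and let $\Theta_1,\Theta_2$ be the numbers given by Proposition~\ref{Sens}.

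\emph{Case 1. $\Theta_i=0$ for some $i$.} As $p_i(0)\neq0$, there is $j$ with $\la p_i(0),h_j\ra<0$. Proposition~\ref{Sens} applies with every $\tau$, so $D_j^+(y_0)=-\infty$.

\emph{Case 2. $\Theta_1,\Theta_2>0$.} By Proposition~\ref{Cauchy}(a), the functions $\xi_i=p_i(0)/\Theta_i$ are different. Choose $j$ with $\la\xi_1,h_j\ra<\la\xi_2,h_j\ra$. Apply Proposition~\ref{Sens} to the first control with $h=h_j$, and to the second with $h=-h_j$. This gives
$$D_j^+(y_0)\leq\la\xi_1,h_j\ra<\la\xi_2,h_j\ra\leq D_j^-(y_0).$$

In both cases $y_0$ belongs to the $\mu$-null set $\bigcup_jA_j$.
\end{proof}

\end{document}
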